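\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\renewcommand{\S}{\mathcal S}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pw}{\mathcal P}
\newcommand{\Iw}{\mathcal I}
\newcommand{\Vw}{\mathcal V}
\newcommand{\Ent}{\mathcal E_U}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\KL}{KL}

\title{Risk-Sensitive POMDPs with Arbitrary Multivariate Utility as Fully Observable Problems of Nearly Optimal Size}
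\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite Partially Observable Markov Decision Processes whose criterion is the expectation of an arbitrary bounded function $U$ of $k$ unobserved accumulated costs. We give an algorithm that turns such a problem into a fully observable one, with error at most $\eps$ for every policy. The number of bits in the new state is polynomial in $k$, in $1/\eps$, in the number of hidden states, and in the logarithms of the horizon and of the cost range. Approximation by sums of exponentials, in contrast, can require $e^{\Omega(k)}$ terms. More precisely, for a fixed number of hidden states, the number of bits is the metric entropy of the convex hull of the translates of $U$, up to logarithmic factors in the entropy and in its scale. Up to such factors this is optimal for each individual $U$: unconditionally for memory, and under an exponential time hypothesis for the logarithm of the planning time.
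\end{abstract}

\section{Introduction}

In a Partially Observable Markov Decision Process (POMDP), a controller steers a hidden process $(S_n)$ on a finite set $\S$. It chooses actions $A_n$, receives observations $Y_{n+1}$, and incurs costs $C_n$ that it need not see. If only the expected total cost matters, the conditional law of $S_n$ is a sufficient statistic, and the problem becomes a fully observable one on the \textbf{belief space} $\Pw(\S)$ \citep{SS73}. A risk-sensitive controller minimizes instead
\begin{equation}\label{index}
\Iw_N(\pi)=\E^\pi\left[U\left(\sum_{n=0}^{N-1}C_n\right)\right]
\end{equation}
for a utility function $U$. When there are several objectives, $C_n$ is a vector with $k$ coordinates and $U$ is multivariate. We refer to this model as a risk-sensitive POMDP (RSPOMDP).\medskip

For \eqref{index} the belief is no longer sufficient. \citet{BR17} showed that one can use the joint conditional law of the hidden state and the accumulated cost. If each of $k$ accumulated costs takes $m$ values, this law has $|\S|m^k$ coordinates. For exponential $U$, a single \textbf{information vector} with $|\S|$ coordinates is enough \citep{CH05}. \citet{AKLO} extended this to sums of $i_{\max}$ exponentials, with a dimension proportional to $i_{\max}|\S|$, and proposed to treat other utilities by approximation. Their paper closes with two questions: how accuracy trades off against the size of the state, and how efficiently problems with several separate running costs can be solved.\medskip

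Neighbouring work does not settle these questions. For non-adaptive problems with independent costs, \citet{LD11} obtained approximation schemes whose running time is exponential in the number of approximating exponentials, and \citet{LY13} gave an alternative based on Poisson approximation. For general POMDPs, upper bounds are known in terms of covering numbers of the reachable beliefs \citep{HLR07} and of approximate information states \citep{SSSM22}. In these bounds the one-step errors add up over the effective horizon. Finite-window policies rely on filter stability \citep{KY22}, which is not available for an accumulated cost, since it never forgets its past. \citet{KES26} recently gave information-theoretic lower bounds on the memory of controllers for discounted POMDPs.

\subsection{Our Contribution}

We answer both questions, up to logarithmic factors, for every bounded utility function. No monotonicity, convexity or smoothness of $U$ is assumed, and no mixing or observability of the model.

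The costs take values in a finite abelian group $G$. The main case is $G=(\Z/m\Z)^k$, and Remark \ref{real} explains how integer and real costs fit in. Let $U:G\to[0,1]$. If the cost accumulated so far has law $\mu$, a further cost $t$ is judged by the \emph{derived utility}
\[
U_\mu(t)=\sum_{x\in G}\mu(x)U(x+t).
\]
Let $\Ent(\eps)$ be the metric entropy, in the supremum norm, of the set of all derived utilities. Put $L=\log(N|\S||G|/\eps)$. Logarithms are natural, and $c,C$ denote positive absolute constants unless stated otherwise.

\begin{enumerate}
\item \textbf{Reduction} (Theorem \ref{main}). We construct a fully observable MDP that reproduces the performance of every policy within $\eps$, and whose state spaces satisfy
\begin{equation}\label{size}
\log|\X_n|\le D:=C|\S|^2L^2\left(\Ent\left(c\eps/L^6\right)+L\right).
\end{equation}
It can be built and solved in time $e^{O(D)}$ times a polynomial in the input length.

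\item \textbf{Many costs} (Lemma \ref{universal}, Proposition \ref{many}). For every $U$ we have $D\le C|\S|^2L^{16}/\eps^2$, which is polynomial in $k$. On the other hand, there are increasing convex Lipschitz utilities that need $e^{\Omega(k)}$ exponentials at constant accuracy. Discretizing the earlier state spaces thus gives, in general, a number of states that is doubly exponential in $k$. Here it is singly exponential.

\item \textbf{Optimality for each $U$} (Theorem \ref{lower}). Already with two hidden states, $\eps$-optimal control can require $c\,\Ent(32\eps)/L^2-1$ bits of memory. Under a non-uniform exponential time hypothesis, the logarithm of the planning time obeys a lower bound of the same kind.
\end{enumerate}

The difficulty lies in the horizon. Rounding the conditional law to accuracy $\eps/N$ after each step gives $\Ent(\eps/N)$ in place of $\Ent(c\eps/L^6)$. This can be of order $(N/\eps)^2$, which for small alphabets is worse than storing the whole history. Our main tool, Theorem \ref{product}, prevents the accumulation of errors. It says that two convolution products are close as soon as corresponding factors have close \emph{convolution powers} with common typical points. The loss is only polylogarithmic in the number of factors.\medskip

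Several ingredients come from elsewhere. It is a classical theme that the other factors of a convolution smooth the error made in one factor; see \citet{R10}. Entropy increments of random walks go back to \citet{KV83}, and were used to control total variation by \citet{BDKY15}, among others. The form of Lemma \ref{replace}, with one telescoping potential on each side of the replaced factor, parallels the singular value approximation of \citet{APPSV23}. That notion is an $\ell^2$ estimate, whereas we need an arbitrary translation invariant seminorm. Merging dyadic blocks is the device of \citet{BS80}. The lower bound on memory follows the shattering argument for one-way communication of \citet{KNR99}.

\begin{remark}\label{real}
If the costs are integer vectors whose totals lie in a box with $m$ points per side, reading them modulo $m$ loses nothing. If the costs lie in $[-1,1]^k$ and $U:\R^k\to[0,1]$ has Lipschitz constant $K_0\ge1$ in the maximum norm, we round them to multiples of $\eps/(NK_0)$. This changes \eqref{index} by at most $\eps$ and gives $L=O(k\log(NK_0/\eps)+\log|\S|)$. Our costs may depend on time, so each coordinate may carry its own discount factor. Discounted infinite horizon problems are then covered by truncation.
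\end{remark}

Section \ref{sec:red} contains the model and the reduction. Section \ref{sec:conv} proves the theorem on convolution products that the reduction uses, and Section \ref{sec:low} proves the lower bounds. In Section \ref{sec:ex} we work out two examples, and we end with a discussion.

\section{RSPOMDPs for arbitrary utility functions}\label{sec:red}

\subsection{The original setting}

Throughout, $|G|\ge3$, $\ell:=\log|G|$, $N\ge2$ and $0<\eps\le1/4$. A \emph{model} consists of finite sets $\S,\A,\Y$, an initial law $\theta_0\in\Pw(\S)$, and kernels
\[
P_n(s',y,x\mid s,a),\qquad n=0,\dots,N-1,
\]
which give the law of $(S_{n+1},Y_{n+1},C_n)\in\S\times\Y\times G$ when $S_n=s$ and $A_n=a$. This includes the usual description by a transition matrix, a signal matrix and a cost function.

A policy $\pi$ chooses $a_n$ as a function of the history $(a_0,y_1,\dots,a_{n-1},y_n)$. We write $R_n=C_0+\dots+C_{n-1}$, so that $\Iw_N(\pi)=\E^\pi[U(R_N)]$, and $\Vw_N=\min_\pi\Iw_N(\pi)$. A policy is $\eps$-optimal if $\Iw_N(\pi)\le\Vw_N+\eps$. A \emph{controller} is a policy of the form
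\[
a_n=g_n(x_n),\qquad x_{n+1}=F_n(x_n,a_n,y_{n+1}),
\]
where $x_n$ ranges over a finite set $\X_n$ and $x_0$ is fixed. Its \emph{memory} is $\max_n\log_2|\X_n|$ bits. Randomization does not reduce the memory needed, because the random choices can be fixed at their best values.

\subsection{The entropy of a utility function}

We write the convolution of signed measures on $G$ as a product. Thus $\nu^T$ is a convolution power, $\nu^0=\delta_0$, and $\delta_x\mu$ is a translate of $\mu$. For a signed measure $\sigma$, let $\|\sigma\|_1=\sum_x|\sigma(x)|$ and $\|\sigma\|_U=\max_{t}|U_\sigma(t)|$. The latter is a translation invariant seminorm, and
\begin{equation}\label{module}
\|\sigma\sigma'\|_U\le\|\sigma\|_U\|\sigma'\|_1,\qquad \|\sigma\|_U\le\|\sigma\|_1 .
\end{equation}

\begin{definition}
$\Ent(\eps)$ is the logarithm of the largest number of measures in $\Pw(G)$ whose pairwise distances in $\|\cdot\|_U$ exceed $\eps$.
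\end{definition}

\begin{lemma}\label{universal}
For every $U:G\to[0,1]$, we have $\Ent(\eps)\le C\ell^2/\eps^2$.
\end{lemma}

\begin{proof}
Let $T=\lceil2\eps^{-2}\log(4|G|)\rceil$. By Hoeffding's inequality and a union bound over $t$, every $\mu$ is within $\eps/2$ of the empirical measure of some $T$ points. There are at most $|G|^T$ such measures.
\end{proof}

\subsection{Towards a completely observable problem}

\begin{theorem}\label{main}
For every model, every $U:G\to[0,1]$ and every $\eps$, there is a completely observable MDP with action set $\A$ and the following properties.
\begin{enumerate}
\item Its state spaces $\X_0,\dots,\X_N$ satisfy \eqref{size}, and $\X_0$ is a single point.
\item In state $x\in\X_n$ under action $a$, a symbol $y\in\Y$ is drawn from a law that depends on $(n,x,a)$, and the next state is $F_n(x,a,y)$. The only cost is a terminal one.
\item Any policy $\pi$ of the model, run on these symbols, has an expected terminal cost $\widetilde\Iw_N(\pi)$ with
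\[
|\widetilde\Iw_N(\pi)-\Iw_N(\pi)|\le\eps .
\]
In particular, an optimal Markov policy of the MDP is a $2\eps$-optimal controller for the model.
\item For rational data, the MDP and an optimal Markov policy can be computed deterministically in time $e^{O(D)}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2N\rceil$ and $\Lambda=1020(J+1)^3\ell^2$. We use the following from Section \ref{sec:conv}. Every $\nu\in\Pw(G)$ has an \emph{anchor}, a point of $G$ found by minimizing an explicit expression. Two measures are \emph{$\eta$-similar} if, for $j=0,\dots,J$, their $2^j$-th powers are within $\eta$ in $\|\cdot\|_U$ and have a common anchor. By Theorem \ref{product}, replacing each of at most $N$ factors of a convolution by an $\eta$-similar one changes the product by at most $\Lambda\eta$ in $\|\cdot\|_U$. Set
\[
\eta=\frac{\eps}{2(J+1)\Lambda},\qquad \zeta=\frac{\eps}{4N},\qquad \omega=\frac{\zeta}{|\S|^2},\qquad \xi=\frac{\eps}{32N^2}.
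\]
The states of the MDP will be representative histories. We construct them in five steps.

\begin{enumerate}
\item \emph{Making the model positive.} Define the kernels
\[
\bar P_n(s',y,x\mid s,a)=(1-\zeta)P_n(s',y,x\mid s,a)+\omega\sum_{u,u'\in\S}P_n(u',y,x\mid u,a).
\]
By coupling, passing to $\bar P$ changes the performance of any policy by at most $N\zeta=\eps/4$. From now on we work with $\bar P$.

A \emph{letter} at time $n$ is a pair $(a,y)$ with $Z:=\sum_{u,u',x}P_n(u',y,x\mid u,a)>0$. Other pairs never occur. To a letter we attach the matrix of measures $M[s,s']=\bar P_n(s',y,\cdot\mid s,a)$. To a word $w$ of letters at consecutive times we attach the product $M_w$ of these matrices, and we write
\[
M_w[s,s']=p_w(s,s')\,\nu_w(s,s'),\qquad p_w(s,s')>0,\quad \nu_w(s,s')\in\Pw(G).
\]
For a letter, all entries of $p_w$ lie in $[\omega Z,Z]$. Applying this to the first and the last letter of a nonempty word, we see that all entries of $r_w:=p_w/\max_{s,s'}p_w(s,s')$ lie in $[\omega^2,1]$.

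\item \emph{Labels.} We keep a list of centres in $\Pw(G)$, which is initially empty. Whenever we need the \emph{centre of} a measure, we take the first member of the list within distance $\eta/2$ of it. If there is none, we append the measure itself. The list never has more than $\exp\Ent(\eta/2)$ members. The \emph{label} of a word $w$ records, for every pair $(s,s')$,
\begin{itemize}
\item the integer $\lfloor r_w(s,s')/(\xi\omega^2)\rfloor$;
\item the centre and an anchor of $\nu_w(s,s')^{2^j}$, for $j=0,\dots,J$.
\end{itemize}
If $w$ and $w'$ have the same label, then for all $s,s'$,
\begin{equation}\label{samelabel}
e^{-\xi}\le \frac{r_w(s,s')}{r_{w'}(s,s')}\le e^{\xi},\qquad\text{and }\nu_w(s,s'),\ \nu_{w'}(s,s')\text{ are $\eta$-similar.}
\end{equation}
The logarithm of the number of labels is at most
\begin{equation}\label{labels}
|\S|^2\Big(\log\big(1+\xi^{-1}\omega^{-2}\big)+(J+1)\big(\Ent(\eta/2)+\ell\big)\Big).
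\end{equation}

\item \emph{Representative histories.} For every dyadic time interval $I=[b2^i,(b+1)2^i)\subseteq[0,N)$ we build a dictionary, by induction on $i$. If $i=0$, the \emph{candidates} on $I$ are the letters. Otherwise, they are the concatenations of a dictionary word of the left half with a dictionary word of the right half. The dictionary of $I$ keeps one candidate for each label that occurs. The map $\rep_I$ sends a candidate to the dictionary word with the same label.

Let $h$ be a history of length $n$. For $i=0,\dots,J$ in this order, we make a \emph{pass} that applies $\rep_I$ on all dyadic $I\subseteq[0,n)$ of length $2^i$. Call the result $\rho(h)$. It belongs to the set $\X_n$ of concatenations of dictionary words on the maximal dyadic subintervals of $[0,n)$. There are at most $J+1$ such intervals and $\eta/2\ge c\eps/L^6$, so \eqref{labels} gives \eqref{size}.

Operations on disjoint intervals commute, and two dyadic intervals are nested or disjoint. Hence
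\[
\rho(h,a,y)=F_n(\rho(h),a,y),
\]
where $F_n$ appends $(a,y)$ and then applies $\rep_I$ on the dyadic intervals with right endpoint $n+1$, from the shortest to the longest.

\item \emph{The error in the conditional laws.} For a history $w$ of length $n$, let $\theta_w$ and $\mu_w$ be the conditional laws of $S_n$ and of $R_n$. They are the marginals of the normalization of $\theta_0M_w$. Pass $i$ changes a word $w=u_1\cdots u_Bv$ into $w'=u_1'\cdots u_B'v$, where $B\le N2^{-i}$ and $u_b,u_b'$ have the same label. Summing over the hidden states $\mathbf s=(s_0,\dots,s_B,s)$ at the ends of the blocks, we get
\[
\mu_w=\sum_{\mathbf s}q_w(\mathbf s)\,\nu_v(s_B,s)\prod_{b=1}^B\nu_{u_b}(s_{b-1},s_b),
\]
where $q_w$ is the probability vector proportional to $\theta_0(s_0)p_v(s_B,s)\prod_br_{u_b}(s_{b-1},s_b)$. If $v$ is empty, then $p_v$ is the identity matrix and $\nu_v=\delta_0$. The last marginal of $q_w$ is $\theta_w$.

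By \eqref{samelabel} we have $q_{w'}\ge e^{-2B\xi}q_w$, and so $\|q_w-q_{w'}\|_1\le4B\xi$. We apply Theorem \ref{product} for each fixed $\mathbf s$ and use \eqref{module}. This gives $\|\mu_w-\mu_{w'}\|_U\le4B\xi+\Lambda\eta$. Adding up the $J+1$ passes, we obtain for \emph{every} history $h$
\begin{equation}\label{close}
\|\theta_h-\theta_{\rho(h)}\|_1\le8N\xi,\qquad \|\mu_h-\mu_{\rho(h)}\|_U\le8N\xi+\eps/2 .
\end{equation}

\item \emph{The MDP.} In state $w\in\X_n$ under action $a$, draw $y$ with probability $\sum_{s,s',x}\theta_w(s)\bar P_n(s',y,x\mid s,a)$ and move to $F_n(w,a,y)$. The terminal cost of $w\in\X_N$ is $U_{\mu_w}(0)$.

Fix a policy. After the history $h$, the MDP is in state $\rho(h)$. The model $\bar P$ draws its next observation by the same formula, with $\theta_h$ in place of $\theta_{\rho(h)}$. By \eqref{close}, the two histories can be coupled so that they differ with probability at most $4N^2\xi$. The performance in the model $\bar P$ is the expectation of $U_{\mu_h}(0)$ over the final history $h$. Using \eqref{close} again, we conclude
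\[
|\widetilde\Iw_N(\pi)-\Iw_N(\pi)|\le\eps/4+4N^2\xi+8N\xi+\eps/2\le\eps .
\]
Backward induction gives a Markov policy that minimizes $\widetilde\Iw_N$ among all policies. Together with the maps $F_n$ it is a controller, and it is $2\eps$-optimal.
\end{enumerate}

It remains to bound the running time. There are at most $2N$ dyadic intervals, each with at most $|\A||\Y|+e^{2D}$ candidates. A label involves a product of at most $N$ matrices, convolution powers of order at most $4N^2$, and comparisons with at most $e^D$ centres. All of this is exact arithmetic on rational numbers of polynomial length, and so is the backward induction. The algorithm does not need to know $\Ent$.
\end{proof}

\section{Stability of convolution products}\label{sec:conv}

This section does not involve the control problem. The only property of the seminorm that it uses is the first inequality in \eqref{module}.

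\subsection{Notation and Assumptions}

Fix an integer $J\ge1$. Let $H$ be the Shannon entropy and $\KL$ the relative entropy. For $\mu,\nu\in\Pw(G)$ we define the \emph{entropy increment}
\begin{equation}\label{increment}
\Delta(\mu,\nu):=H(\mu\nu)-H(\mu)=\sum_x\nu(x)\KL(\delta_x\mu\,\|\,\nu\mu).
\end{equation}
It lies in $[0,\ell]$ and is concave in $\nu$. It is the mutual information between $X$ and $X+Z$, for independent $X\sim\nu$ and $Z\sim\mu$. The data processing inequality therefore gives $\Delta(\mu\kappa,\nu)\le\Delta(\mu,\nu)$ for all $\kappa\in\Pw(G)$. Since $\Delta(\mu,\nu^T)=\sum_{i=0}^{T-1}\Delta(\mu\nu^i,\nu)$, it follows that
\begin{equation}\label{powers}
\Delta(\mu,\nu^T)\le T\Delta(\mu,\nu),\qquad \Delta(\nu^{T-1},\nu)\le\frac{\Delta(\delta_0,\nu^T)}{T}\le\frac\ell T .
\end{equation}

\begin{definition}
A point $g\in G$ is an \emph{anchor} of $\nu\in\Pw(G)$ if
\begin{equation}\label{anchor}
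\sum_{j=0}^J2^j\big\|(\delta_g-\nu)\nu^{2^j-1}\big\|_1^2\le2(J+1)\ell .
\end{equation}
Two measures $\nu,\tilde\nu\in\Pw(G)$ are \emph{$\eta$-similar} if, for each $j=0,\dots,J$, the measures $\nu^{2^j}$ and $\tilde\nu^{2^j}$ have a common anchor and $\|\nu^{2^j}-\tilde\nu^{2^j}\|_U\le\eta$.
\end{definition}

\subsection{The product theorem}

\begin{theorem}\label{product}
Let $1\le B\le2^J$, and let $\nu_b,\tilde\nu_b$ be $\eta$-similar for $b=1,\dots,B$. Then
\[
\|\nu_1\cdots\nu_B-\tilde\nu_1\cdots\tilde\nu_B\|_U\le1020\,(J+1)^3\ell^2\,\eta .
\]
\end{theorem}

The proof rests on two lemmas. The first shows that $\nu$ acts almost as a translation on every $\mu$ whose entropy it hardly increases, and that one translation serves for all such $\mu$. Put $K=68(J+1)\ell$.

\begin{lemma}\label{anchors}
Let $\nu\in\Pw(G)$.
\begin{enumerate}[label=\alph*)]
\item Any $g$ that minimizes the left side of \eqref{anchor} is an anchor of $\nu$.
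\item If $g$ is an anchor of $\nu$, then $\|(\delta_g-\nu)\mu\|_1^2\le K\big(\Delta(\mu,\nu)+2^{-J}\big)$ for every $\mu\in\Pw(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ have law $\nu$.

\emph{ad a)} By Pinsker's inequality, \eqref{increment} and \eqref{powers},
\[
\E\|(\delta_X-\nu)\nu^{T-1}\|_1^2\le2\Delta(\nu^{T-1},\nu)\le2\ell/T.
\]
So \eqref{anchor} holds on average over $g\sim\nu$.

\emph{ad b)} For a character $\chi$ of $G$, put $\hat\nu(\chi)=\E\chi(X)$ and $\psi(\chi)=1-|\hat\nu(\chi)|^2$, the variance of $\chi(X)$. Let $T$ be the largest of $1,2,4,\dots,2^J$ with $(T-1)\psi(\chi)\le1/2$. Then $|\hat\nu(\chi)|^{2(T-1)}\ge1/2$ by Bernoulli's inequality, and $1/T\le4\psi(\chi)+2^{-J}$ by maximality. A Fourier coefficient is bounded by the $\ell^1$ norm, so \eqref{anchor} gives
\[
|\chi(g)-\hat\nu(\chi)|^2\le2\|(\delta_g-\nu)\nu^{T-1}\|_1^2\le4(J+1)\ell\,\big(4\psi(\chi)+2^{-J}\big).
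\]
Consequently,
\begin{equation}\label{char}
\E|\chi(g)-\chi(X)|^2=|\chi(g)-\hat\nu(\chi)|^2+\psi(\chi)\le17(J+1)\ell\,\big(\psi(\chi)+2^{-J}\big).
\end{equation}
For probability vectors $p,q$ we use the standard inequalities
\[
\tfrac14\|p-q\|_1^2\le\|\sqrt p-\sqrt q\|_2^2\le\KL(p\,\|\,q),
\]
with pointwise square roots. Let $f_x=\sqrt{\delta_x\mu}$. These are the translates of the unit vector $f_0$. By Parseval's identity, the weights $w(\chi)=|\hat f_0(\chi)|^2/|G|$ sum to one, and
\[
\|(\delta_g-\nu)\mu\|_1^2\le\E\|\delta_g\mu-\delta_X\mu\|_1^2\le4\,\E\|f_g-f_X\|_2^2=4\sum_\chi w(\chi)\,\E|\chi(g)-\chi(X)|^2 .
\]
Since the mean minimizes the mean square distance, we also have
\[
\sum_\chi w(\chi)\psi(\chi)=\E\|f_X-\E f_X\|_2^2\le\E\|f_X-\sqrt{\nu\mu}\|_2^2\le\Delta(\mu,\nu).
\]
The last two displays and \eqref{char} prove the claim.
\end{proof}

The second lemma bounds the effect of exchanging one factor, placed between a past $\mu$ and a future $\kappa$. The bound is linear in the entropy increments, and this is what allows us to sum it.

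\begin{lemma}\label{replace}
Let $\nu,\tilde\nu$ be $\eta$-similar, and put $a(\mu)=\Delta(\mu,\nu)+\Delta(\mu,\tilde\nu)+2^{-J}$. Then, for all $\mu,\kappa\in\Pw(G)$,
\[
\|\mu(\nu-\tilde\nu)\kappa\|_U\le3(J+1)K\eta\,\big(a(\mu)+a(\kappa)\big).
\]
\end{lemma}

\begin{proof}
Let $g_j$ be a common anchor of $\nu^{2^j}$ and $\tilde\nu^{2^j}$. Define the probability measures
\[
W_j=\tfrac12\big(\nu^{2^j}+\tilde\nu^{2^j}\big)\delta_{-g_j},\qquad Q_0=\delta_0,\qquad Q_{j+1}=Q_jW_j .
\]
Convolution is commutative, so the formula for a difference of squares applies. By induction, $2^j(\nu-\tilde\nu)Q_j$ is a translate of $\nu^{2^j}-\tilde\nu^{2^j}$. With \eqref{module} we get
\begin{equation}\label{smooth}
\|(\nu-\tilde\nu)Q_iQ_j\|_U\le\eta\,2^{-\max\{i,j\}},\qquad 0\le i,j\le J.
\end{equation}
Put $\mu_j=(\delta_0-W_j)\mu$ for $j<J$, and $\mu_J=\mu$. By telescoping, $\mu=\sum_{j=0}^JQ_j\mu_j$. We claim that
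\begin{equation}\label{pieces}
\|\mu_j\|_1^2\le K2^ja(\mu),\qquad 0\le j\le J.
\end{equation}
For $j<J$, the measure $\delta_{g_j}\mu_j$ is the average of $(\delta_{g_j}-\nu^{2^j})\mu$ and $(\delta_{g_j}-\tilde\nu^{2^j})\mu$. So \eqref{pieces} follows from Lemma \ref{anchors} b) and \eqref{powers}. For $j=J$ it holds because $2^Ja(\mu)\ge1$.

We decompose $\kappa$ in the same way. By \eqref{module}, \eqref{smooth} and \eqref{pieces},
\[
\|\mu(\nu-\tilde\nu)\kappa\|_U\le\sum_{i,j=0}^J\|(\nu-\tilde\nu)Q_iQ_j\|_U\|\mu_i\|_1\|\kappa_j\|_1\le K\eta\sqrt{a(\mu)a(\kappa)}\sum_{i,j=0}^J2^{-|i-j|/2}.
\]
The last sum is at most $6(J+1)$, and $2\sqrt{a(\mu)a(\kappa)}\le a(\mu)+a(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{product}]
For $\lambda\in(0,1)$, let $\nu_{b,\lambda}=(1-\lambda)\nu_b+\lambda\tilde\nu_b$, $\mu_b=\prod_{i<b}\nu_{i,\lambda}$ and $\kappa_b=\prod_{i>b}\nu_{i,\lambda}$. Then
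\begin{equation}\label{derivative}
\frac{d}{d\lambda}\prod_{b=1}^B\nu_{b,\lambda}=\sum_{b=1}^B\mu_b(\tilde\nu_b-\nu_b)\kappa_b .
\end{equation}
By concavity and telescoping,
\[
\sum_b\big[(1-\lambda)\Delta(\mu_b,\nu_b)+\lambda\Delta(\mu_b,\tilde\nu_b)\big]\le\sum_b\Delta(\mu_b,\nu_{b,\lambda})=H\Big(\prod_b\nu_{b,\lambda}\Big)\le\ell .
\]
Every increment lies in $[0,\ell]$, and hence
\[
\sum_b\big[\Delta(\mu_b,\nu_b)+\Delta(\mu_b,\tilde\nu_b)\big]\le\ell\,\phi(\lambda),\qquad \phi(\lambda):=\min\Big\{2B,\frac1{\min\{\lambda,1-\lambda\}}\Big\}.
\]
Telescoping from the other end gives the same bound for the $\kappa_b$. By Lemma \ref{replace} and $B2^{-J}\le1$, the seminorm of \eqref{derivative} is at most $3(J+1)K\eta\,(2\ell\phi(\lambda)+2)$. Finally, $\int_0^1\phi=2(1+\log B)\le2(J+1)$ and $2\le(J+1)\ell$. Integration over $\lambda$ gives the bound $15(J+1)^2K\ell\eta$, as claimed.
\end{proof}

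\section{Lower bounds for every utility function}\label{sec:low}

\subsection{Memory and time}

In this section all models have two hidden states and horizon $N=|G|$, so that $L=\log(2|G|^2/\eps)>2$. Shorter models are padded with steps of zero cost. The \emph{non-uniform exponential time hypothesis} \citep[cf.][]{IPZ01} is used in the following form: there is $\gamma>0$ such that, for all large $n$, no Boolean circuit of size $e^{\gamma n}$ decides the satisfiability of 3-CNF formulas with $n$ clauses.

\begin{theorem}\label{lower}
The following holds for all $G$, all $U:G\to[0,1]$ and all $\eps$.
\begin{enumerate}[label=\alph*)]
\item There is a model with two actions in which every $\eps$-optimal controller has memory at least
\[
c\,\Ent(32\eps)/L^2-1.
\]
\item Assume the non-uniform exponential time hypothesis, and let $p\ge1$, $B\ge0$. Suppose that, for every $s$, a circuit of size $s^pe^B$ approximates $\Vw_N$ within $\eps$ on all models of description length at most $s$. Then
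\[
B\ge L^{-C_p}\,\Ent\big(L^{C_p}\eps\big)-1,
\]
where $C_p$ does not depend on $G$, $U$, $\eps$ or $B$.
\end{enumerate}
\end{theorem}

For these models, Theorem \ref{main} bounds both the memory and $B$ from above by $CL^2(\Ent(c\eps/L^6)+L)$, with an absolute $p$. Both are therefore determined by $\Ent$, up to powers of $L$ in the value and in the scale.

\subsection{Task design}

Let $\fat(\tau)$ be the largest number of points $t_i\in G$ for which there are levels $v_i$ with the following property: for every choice of signs $e_i$, some $\mu\in\Pw(G)$ satisfies $e_i(U_\mu(t_i)-v_i)\ge\tau$ for all $i$. Clearly $\fat(\tau)\le|G|$. We use two published results.

First, by \citet[Lemma 3.5]{ABCH97}, a class of $[0,1]$-valued functions on $n\ge3$ points with fat-shattering dimension $d$ at margin $\tau\le1/8$ has a cover of radius $4\tau$ in the supremum norm, with at most $\exp(C(d+1)\log^2(n/\tau))$ elements. Since $\Ent$ vanishes on $[1,\infty)$, this gives
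\begin{equation}\label{abch}
\Ent(8\tau)\le C(\fat(\tau)+1)L^2\qquad\text{for all }\tau\ge\eps .
\end{equation}
Second, by \citet{D07}, there are constants $c_0>0$, $\alpha_0\in(0,1)$ and a polynomial time map with the following property. A 3-CNF formula with $n$ clauses, $n$ large, is mapped to one with at most $n(\log n)^{c_0}$ variables and clauses. If the input is satisfiable, so is the output. Otherwise, every assignment violates at least a fraction $\alpha_0$ of the clauses of the output.

The next lemma shows that $d$ signs can be stored in the law of the accumulated cost, and tested later by adding a further cost.

\begin{lemma}\label{cube}
If $\fat(\tau)\ge2d+2$, there are $v\in\R$ and probability measures $\mu_u$, for $u\in[-1,1]^d$, and $\kappa_{i,e}$, for $1\le i\le d$ and $e=\pm1$, such that
\[
\sum_x(\mu_u\kappa_{i,e})(x)\,U(x)=v-\frac\tau2\,e\,u_i .
\]
\end{lemma}

\begin{proof}
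Take $2d+2$ points as in the definition of $\fat(\tau)$. The vectors $(U_\mu(t_i)-v_i)_i$ form a compact convex set whose support function is at least $\tau\|\cdot\|_1$. Hence this set contains $[-\tau,\tau]^{2d+2}$.

Let $t_-\ne t_+$ be points with the smallest and the largest level, $v_-$ and $v_+$. Call the other points $t_{i,e}$, and their levels $v_{i,e}$. Choose $\mu_u$ with
\[
U_{\mu_u}(t_\pm)=v_\pm,\qquad U_{\mu_u}(t_{i,e})=v_{i,e}-\tau eu_i .
\]
We can write $v_-+v_+-v_{i,e}=\lambda v_-+(1-\lambda)v_+$ with $\lambda\in[0,1]$. Then $\kappa_{i,e}=\frac12\big(\delta_{t_{i,e}}+\lambda\delta_{t_-}+(1-\lambda)\delta_{t_+}\big)$ has the required property, with $v=(v_-+v_+)/2$.
\end{proof}

The two hidden states are called \emph{armed} and \emph{spent}. A \emph{round} of length $M$ starts in the armed state. At its $j$-th step, the action and the new observation select a measure in $\Pw(G)$. If the state is armed, then with probability $1/(M-j+1)$ the cost is drawn from this measure and the state becomes spent. In all other cases the cost is zero. The last transition of the round resets the state to armed. The observations are independent of the hidden states. So exactly one of the $M$ selected measures is used, and its index is uniform and independent of the history.

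The task consists of two rounds. Split $\{1,\dots,d\}$ into $r\le d$ blocks of size at most $\lceil d/r\rceil$.
\begin{itemize}
\item The \emph{writing round} has length $r$. Its $j$-th step specifies signs $u_i$ on block $j$. It selects $\mu_{u^{(j)}}$, where $u^{(j)}$ has these signs on block $j$ and zeros elsewhere.
\item The \emph{reading round} has length $M\le d$ and a constant observation. At its $j$-th step, the action selects a measure $\kappa_{i_j,e_j}$.
\end{itemize}
The total length is at most $2d\le|G|$. By Lemma \ref{cube},
\begin{equation}\label{task}
\Iw_N(\pi)=v-\frac{\tau}{2rM}\,\E^\pi\sum_{j=1}^Me_ju_{i_j}=v-\frac\tau{2r}+\frac\tau r\,\E^\pi\left[\frac{\#\{j:e_j\ne u_{i_j}\}}M\right].
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{ad a)} Let $\tau=4\eps$ and $d=\lfloor\fat(\tau)/2\rfloor-1$. By \eqref{abch}, it suffices to show that the memory is at least $d/8$ when $d\ge1$. Take $r=1$, and let the first observation be a uniformly random $u\in\{\pm1\}^d$. Take $M=d$ and $i_j=j$, and let the action be the sign $e_j$.

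By \eqref{task}, an $\eps$-optimal controller gets at most a quarter of the signs wrong in expectation. All its answers are functions of its state $x_1$. Let $h$ be the binary entropy function. Subadditivity of entropy, Fano's inequality and the concavity of $h$ give $H(u\mid x_1)\le d\,h(1/4)$. Therefore $\log|\X_1|\ge d(\log2-h(1/4))\ge d/8$.

\emph{ad b)} Implied constants may depend on $p$ and on the constants in the hypothesis. Set
\[
r_0=\lceil4pL^{c_0}/\gamma\rceil,\qquad \tau=8r_0\eps/\alpha_0,\qquad d=\lfloor\fat(\tau)/2\rfloor-1,\qquad n=\lfloor d/L^{c_0}\rfloor .
\]
We show that $n=O(B+L)$. Since $8\tau\le L^{O(1)}\eps$, the claim then follows from \eqref{abch}. We may assume that $n$ is large.

Given a formula with $n$ clauses, we apply Dinur's map. As $\log n\le L$, the result has at most $d$ variables and $M\le d$ clauses. We use the task with $r=\min\{r_0,d\}$. In the writing round, the actions choose the signs, which we read as a truth assignment. At step $j$ of the reading round, the action chooses a literal $(i_j,e_j)$ of clause $j$. Surplus actions duplicate others, and all observations are constant. By \eqref{task}, $\Vw_N=v-\tau/(2r)$ if the formula is satisfiable. Otherwise $\Vw_N$ is larger by at least $\alpha_0\tau/r\ge8\eps$.

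Rounding the kernels to $O(L)$ binary digits changes $\Vw_N$ by at most $\eps$, so an $\eps$-approximation still separates the two cases. The rounded model has description length $s\le e^{d/r_0+O(L)}$. It is produced from the formula by a circuit of size $e^{d/r_0+O(L)}$, in which the measures of Lemma \ref{cube} are hard-wired. Thus satisfiability is decided by a circuit of size $\exp(pd/r_0+B+O(L))$. From $d\le2nL^{c_0}$ we get $pd/r_0\le\gamma n/2$. The hypothesis now gives $\gamma n/2\le B+O(L)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Many running costs}

The first example separates Theorem \ref{main} from approximation by exponentials. Together with Theorem \ref{lower}, it also shows that the power $\eps^{-2}$ in the general bound cannot be lowered.

\begin{proposition}\label{many}
Let $k\ge32$ be a multiple of $4$, and let $n$ be the largest power of two with $n\le e^{k/32}$. There is a componentwise nondecreasing convex function $U:[0,1]^k\to[0,1]$, $1$-Lipschitz in the maximum norm, with the following properties.
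\begin{enumerate}[label=\alph*)]
\item If $\big|U(z)-\sum_{i=1}^{i_{\max}}w_ie^{\langle\lambda_i,z\rangle}\big|\le1/32$ on $\{0,1\}^k$, with complex $w_i$ and $\lambda_i$, then $i_{\max}\ge3n/4-1$.
\item Its restriction to $G=(\Z/2\Z)^k=\{0,1\}^k$ satisfies $\Ent\big(1/(17\sqrt n)\big)\ge n/16$.
\end{enumerate}
\end{proposition}

\begin{proof}
By greedy choice and Hoeffding's inequality, there are at least $e^{q/8}$ binary words of length $q$ with pairwise Hamming distances at least $q/4$. Take $q=k/4$ and append to each word its complement. We obtain $x_1,\dots,x_n\in\{0,1\}^{k/2}$ with $\langle x_i,x_i\rangle=k/4$, and $\langle x_i,x_j\rangle\le3k/16$ for $i\ne j$. Let $z_{ij}=(x_i,x_j)$, let $\Gamma$ be an $n\times n$ Hadamard matrix, and define
\[
U(z)=\max\Big\{\frac78,\ \max_{\Gamma_{ij}=1}\frac2k\langle z_{ij},z\rangle\Big\}.
\]
Distinct points $z_{ij}$ have inner product at most $7k/16$. Hence $U(z_{ij})=(15+\Gamma_{ij})/16$.

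\emph{ad a)} An exponential evaluated at the $z_{ij}$ gives a matrix of rank one. So $\Gamma$ is entrywise within $1/2$ of a matrix of rank at most $i_{\max}+1$. All singular values of $\Gamma$ equal $\sqrt n$, and the Eckart--Young theorem gives $n(n-i_{\max}-1)\le n^2/4$.

\emph{ad b)} The same construction with $q=n/2$ gives at least $e^{n/16}$ vectors $u\in\{0,1\}^n$ of weight $n/2$, with pairwise Hamming distances at least $n/4$. Let $\mu_u$ be uniform on $\{(x_i,0):u_i=1\}$. Testing at the points $t=(0,x_j)$, we find
\[
\|\mu_u-\mu_{u'}\|_U\ge\frac{\|\Gamma^\top(u-u')\|_\infty}{8n}\ge\frac{\|u-u'\|_2}{8n}\ge\frac1{16\sqrt n}.\qedhere
\]
\end{proof}

\subsection{An S-shaped utility function}

S-shaped utilities were a main motivation of \citet{AKLO}. The value function of \citet{TK92} is $f(x)=x^\alpha$ for $x\ge0$ and $f(x)=-\lambda|x|^\alpha$ for $x<0$, where $0<\alpha<1$ and $\lambda>0$. We extend it from $[-1,1]$ to a continuous function of period $4$ that is affine on $[1,3]$. Let $U$ be this function, normalized to take values in $[0,1]$, on the grid $G\subset\R/4\Z$ with $m$ points. Exchanging gains and costs does not affect $\Ent$.

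\begin{proposition}
For small $\eps$ and $m\ge1/\eps$, with constants that depend on $\alpha$ and $\lambda$,
\[
c\,\eps^{-1/(1+\alpha)}\le\Ent(\eps)\le C\,\eps^{-1/(1+\alpha)}\log m .
\]
\end{proposition}

\begin{proof}
For the upper bound, let $T$ be an integer of order $\eps^{-1/(1+\alpha)}$. Given $\mu$, choose $O(T)$ grid points such that each open arc between neighbours has length and $\mu$-mass at most $1/T$. Move the mass of each arc to its endpoints, preserving its barycentre. This changes $U_\mu(t)$ by at most $1/T$ times the sum, over the arcs, of the maximal error of linear interpolation of $U(\cdot+t)$.

The arcs that come within $1/T$ of $-t$ contribute $O(T^{-\alpha})$ to this sum, by monotonicity. Any other arc contributes at most $1/T$ times its mass under the measure $|U''(\cdot+t)|$, and these masses add up to $O(T^{1-\alpha})$. So $\mu$ has moved by $O(T^{-1-\alpha})$. Rounding the weights to multiples of $T^{-3}$ adds $O(T^{-2})$ and leaves $m^{O(T)}$ possible measures.

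For the lower bound, let $h$ be a multiple of the mesh of order $\eps^{1/(1+\alpha)}$. Let $q$ be a large fixed integer, $d=\lfloor1/(4qh)\rfloor$ and $x_i=iqh$. For $u\in\{0,1\}^d$, put
\[
\mu_u=\frac1d\sum_{i=1}^d\Big((1-u_i)\delta_{x_i}+\frac{u_i}2(\delta_{x_i-h}+\delta_{x_i+h})\Big).
\]
Let $\Phi(z)=\frac12(f(z-1)+f(z+1))-f(z)$. Up to the normalizing factor, the value of $U_{\mu_u}-U_{\mu_{u'}}$ at $h-x_j$ is
\[
\frac{h^\alpha}d\sum_i(u_i-u_i')\,\Phi\big(1+(i-j)q\big).
\]
Here $\Phi(1)=2^{\alpha-1}-1\ne0$ and $\Phi(z)=O(|z|^{\alpha-2})$. If $u_j\ne u_j'$ and $q$ is large, the term $i=j$ is at least twice the sum of all others in absolute value. So the $2^d$ measures have pairwise distances at least $ch^{1+\alpha}$.
\end{proof}

For the estimate $\alpha=0.88$ of Tversky and Kahneman and $m$ polynomial in $1/\eps$, about $\eps^{-0.53}$ bits are therefore necessary and sufficient, up to logarithms.

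\section{Discussion}

For a fixed number of hidden states, the trade-off between accuracy and complexity is described by the single function $\Ent$, which depends on the utility alone. A sum of exponentials is one way of making this function small, since its derived utilities lie in a space of low dimension. Proposition \ref{many} shows that the linear dimension can be exponentially larger than the entropy, and Theorem \ref{main} shows that only the entropy has to be paid for.

The results have limitations. The powers of $L$ are large and have not been optimized, so the construction is not yet a practical algorithm. When $\Ent(\eps)$ is itself polylogarithmic, our bounds give only a polylogarithmic answer without its exponent, and for a short sum of exponentials the exact reduction of \citet{AKLO} is smaller. The lower bounds are worst-case statements about models with random, time-dependent costs in $G$. If $U$ is given only on a box, the upper bound applies to every periodic extension, while the lower bound refers to the extension chosen.

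Two questions remain open. One is whether $|\S|^2$ in \eqref{size} can be replaced by $|\S|$. The other is whether an algorithm of the same kind exists when the costs do not commute, since commutativity is essential in \eqref{smooth}.

\begin{thebibliography}{99}

\bibitem[Afsardeir et~al.(2018)]{AKLO}
Afsardeir, A., Kapetanis, A., Laschos, V., \& Obermayer, K. (2018). Risk-sensitive partially observable Markov decision processes as fully observable multivariate utility optimization problems. arXiv:1808.04478.

\bibitem[Ahmadinejad et~al.(2023)]{APPSV23}
Ahmadinejad, A., Peebles, J., Pyne, E., Sidford, A., \& Vadhan, S. (2023). Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541.

\bibitem[Alon et~al.(1997)]{ABCH97}
Alon, N., Ben-David, S., Cesa-Bianchi, N., \& Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM, 44}(4), 615--631.

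\bibitem[B\"auerle and Rieder(2017)]{BR17}
B\"auerle, N., \& Rieder, U. (2017). Partially observable risk-sensitive Markov decision processes. \emph{Mathematics of Operations Research, 42}(4), 1180--1196.

\bibitem[Benjamini et~al.(2015)]{BDKY15}
Benjamini, I., Duminil-Copin, H., Kozma, G., \& Yadin, A. (2015). Disorder, entropy and harmonic functions. \emph{Annals of Probability, 43}(5), 2332--2373.

\bibitem[Bentley and Saxe(1980)]{BS80}
Bentley, J.~L., \& Saxe, J.~B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms, 1}(4), 301--358.

\bibitem[Cavazos-Cadena and Hern\'andez-Hern\'andez(2005)]{CH05}
Cavazos-Cadena, R., \& Hern\'andez-Hern\'andez, D. (2005). Successive approximations in partially observable controlled Markov chains with risk-sensitive average criterion. \emph{Stochastics, 77}(6), 537--568.

\bibitem[Dinur(2007)]{D07}
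Dinur, I. (2007). The PCP theorem by gap amplification. \emph{Journal of the ACM, 54}(3), Article 12.

\bibitem[Hsu et~al.(2007)]{HLR07}
Hsu, D., Lee, W.~S., \& Rong, N. (2007). What makes some POMDP problems easy to approximate? \emph{Advances in Neural Information Processing Systems, 20}.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
Impagliazzo, R., Paturi, R., \& Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences, 63}(4), 512--530.

\bibitem[Kaimanovich and Vershik(1983)]{KV83}
Kaimanovich, V.~A., \& Vershik, A.~M. (1983). Random walks on discrete groups: Boundary and entropy. \emph{Annals of Probability, 11}(3), 457--490.

\bibitem[Kara and Y\"uksel(2022)]{KY22}
Kara, A.~D., \& Y\"uksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research, 23}.

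\bibitem[Kremer et~al.(1999)]{KNR99}
Kremer, I., Nisan, N., \& Ron, D. (1999). On randomized one-round communication complexity. \emph{Computational Complexity, 8}(1), 21--49.

\bibitem[Kutay et~al.(2026)]{KES26}
Kutay, E., Eryilmaz, A., \& Shroff, N. (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

\bibitem[Li and Deshpande(2011)]{LD11}
Li, J., \& Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. \emph{Proceedings of FOCS}. arXiv:1012.3189.

\bibitem[Li and Yuan(2013)]{LY13}
Li, J., \& Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. \emph{Proceedings of STOC}. arXiv:1211.1149.

\bibitem[Roos(2010)]{R10}
Roos, B. (2010). Closeness of convolutions of probability measures. \emph{Bernoulli, 16}(1). arXiv:0811.0622.

\bibitem[Smallwood and Sondik(1973)]{SS73}
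Smallwood, R.~D., \& Sondik, E.~J. (1973). The optimal control of partially observable Markov processes over a finite horizon. \emph{Operations Research, 21}(5), 1071--1088.

\bibitem[Subramanian et~al.(2022)]{SSSM22}
Subramanian, J., Sinha, A., Seraj, R., \& Mahajan, A. (2022). Approximate information state for approximate planning and reinforcement learning in partially observed systems. \emph{Journal of Machine Learning Research, 23}.

\bibitem[Tversky and Kahneman(1992)]{TK92}
Tversky, A., \& Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty, 5}(4), 297--323.

\end{thebibliography}
\end{document}
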